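\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Alt}{\operatorname{Alt}}
\title{Which Hidden Symmetries Help\\Distribution-Free Junta Testing?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study distribution-free $k$-junta testing under a symmetry promise.
The tester must accept every $k$-junta, but it has to reject an
$\epsilon$-far function only if that function is invariant under a given
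transitive group $G$ acting on $m$ hidden literals. Zhang treated the full
symmetric group. We show that, for every transitive $G$, the number of
samples is governed by one parameter: the orbit size $c_\ell$ of the
subgroup generated by the elements that move at most $\ell$ points.
A one-sided tester needs only $O(\lceil k/c_\ell\rceil/\epsilon)$ samples
if it may spend $m^{O(\ell)}$ additional queries. Conversely, for
$m\ge100k$ and $\epsilon\le1/16$, a $q$-query tester needs
$k/(c_{3L}\,\epsilon\,L^{O(1)})$ samples, even with two-sided error,
provided $L=\lceil\log(qm)\rceil+10$ is at most $m$.

For primitive groups we obtain a dichotomy, which in sufficiently large
dimension holds even without negated variables. Under full symmetry the
query complexity is $\Theta(k\log(k+1)+1/\epsilon)$, improving Zhang's
$O(k\log^2(k+1)/\epsilon)$. Under every primitive group other than the
symmetric and alternating groups, with $m$ and $\epsilon$ as above and
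$\log(m/\epsilon)\le k^{1/7}$, the two-sided complexity is $k/\epsilon$ up
to factors polylogarithmic in $m/\epsilon$, as it is with no promise.
The lower bound rests on a structure theorem for transitive groups, whose
proof uses a consequence of the classification of finite simple groups.
\end{abstract}

\section{Introduction}
A $k$-junta is a function $f:\{0,1\}^n\to\{0,1\}$ with at most $k$
relevant coordinates. A distribution-free junta tester has membership
queries to $f$ and samples from an unknown distribution $\D$. It must tell
$k$-juntas from functions that disagree with each $k$-junta on a set of
$\D$-measure at least $\epsilon$. The tester is one-sided if it never
rejects a $k$-junta. We ask how much cheaper this task becomes when the
far functions are promised to have symmetry.

Junta testing was first studied under the uniform
distribution~\cite{fkrss}. There Blais~\cite{blais} achieved
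$O(k\log(k+1)+k/\epsilon)$ queries, and Sa\u{g}lam~\cite{saglam} proved
that $\Omega(k\log k)$ are necessary. For unknown $\D$, Liu, Chen,
Servedio, Sheng, and Xie~\cite{liu} gave a one-sided tester with
$\widetilde O(k^2)/\epsilon$ queries, and Bshouty~\cite{bshouty} gave a
two-sided tester with $O((k/\epsilon)\log(k/\epsilon))$ queries.

Zhang~\cite{zhang} reduced the one-sided bound to
$O(k^2\log(k+1)+k/\epsilon)$. That paper also introduced a \emph{hidden
symmetry} promise, under which a far function depends only on the Hamming
weight of an unknown set of coordinates, and obtained
$O(k\log^2(k+1)/\epsilon)$ queries under it. It leaves open whether the
accuracy term $k/\epsilon$ is necessary, either in general or under the
promise.

We show that full symmetry reduces this term to $1/\epsilon$, because a
single useful sample leads to all the relevant variables. One might expect
the same whenever the relevant variables play interchangeable roles, as the
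edges do in a graph property. This is false. Up to logarithmic factors, a
tester benefits only from symmetries that move very few variables.

\subsection{Our Main Results}
Logarithms are to base two. Each sample comes with its function value and
counts as one query. Testers may be adaptive, and implied constants are
absolute unless they concern a fixed family of groups.

Let $G$ be a transitive permutation group on a set $X$ of size $m$. We say
that $f$ has \emph{hidden $G$-symmetry} if
\begin{equation}\label{eq:promise}
 f(x)=h(y(x)),\qquad y(x)=(x_{\iota(\omega)}\oplus w_\omega)_{\omega\in X},
\end{equation}
for a $G$-invariant $h:\{0,1\}^X\to\{0,1\}$, an injection
$\iota:X\to[n]$, and a string $w\in\{0,1\}^X$. The symmetry is
\emph{unsigned} if $w=0$. Zhang's promise is unsigned $\Sym(m)$-symmetry
with $m$ unknown.

A \emph{$G$-tester} knows $G$, but not $h$, $\iota$, or $w$. As
in~\cite{zhang}, the promise restricts only soundness, so the tester must
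accept all $k$-juntas. Our lower bounds for fixed $G$ depend on this
convention: when $m>k$, the only $k$-juntas of the form
\eqref{eq:promise} are the constants.

The elements of $G$ that move at most $\ell$ points generate a normal
subgroup. Its orbits have a common size, which we denote by $c_\ell(G)$.

\begin{thm}[Lower bound for every transitive group]\label{thm:lower}
Let $G$ be transitive of degree $m$, where $100k\le m\le n$, and let
$\epsilon\le1/16$. Suppose a $G$-tester makes at most $q$ queries, of which
at most $s$ are samples. Assume that $L=\lceil\log(qm)\rceil+10$ is at
most $m$, and put
\[
 t=\begin{cases}
 \lceil k/c_{3L}(G)\rceil,&c_{3L}(G)\ge L,\\
 \lceil k/L^7\rceil,&c_{3L}(G)<L.
 \end{cases}
\]
Then $s=\Omega(t/(\epsilon\log 2t))$. If the tester is one-sided, then
$s=\Omega(t/\epsilon)$.
\end{thm}

\begin{thm}[Upper bound for every transitive group]\label{thm:upper}
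Let $G$ be transitive of degree $m$, let $\ell\ge1$, and put
$t=\lceil k/c_\ell(G)\rceil$. There is a one-sided $G$-tester with
$O(t/\epsilon)$ samples and $O(k(6m^2)^{\ell+1}+t/\epsilon)$ queries.
\end{thm}

These bounds differ by a polynomial in $L$ in the number of samples, and
by a factor $O(\log m)$ in the cutoff $\ell$. At the quasipolynomial scale
they give a characterization.

\begin{cor}[Characterization]\label{cor:char}
Fix $\gamma\in[0,1]$ and transitive groups $G_k$ of degrees between $100k$
and $k^{O(1)}$. Let $2^{-\operatorname{polylog}k}\le\epsilon\le1/16$.
There are $G_k$-testers with $2^{\operatorname{polylog}k}$ queries and
$(k^\gamma/\epsilon)\operatorname{polylog}k$ samples if and only if
$c_\ell(G_k)\ge k^{1-\gamma}/\operatorname{polylog}k$ for some
$\ell=\operatorname{polylog}k$. This holds for both types of error.
\end{cor}

Every intermediate exponent occurs, also for total query complexity. Fix
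$\gamma\in(0,1)$, and let $G=\Sym(c)\wr\Sym(r)$ act on $r$ blocks of size
$c=\Theta(k^{1-\gamma})$, with $100k\le cr=O(k)$. Then $c_\ell(G)=c$ for
$2\le\ell<2c$. At $\epsilon=k^{-7}$, the two theorems give one-sided query
complexity $\Theta(k^\gamma/\epsilon)$. Primitive groups have only the two
extreme behaviors.

\begin{thm}[Other primitive groups]\label{thm:primitive}
Let $G$ be primitive of degree $m\ge100k$ and not contain $\Alt(m)$. Let
$k$ be sufficiently large, $n\ge100m^2$, $\epsilon\le1/16$, and
$\log(m/\epsilon)\le k^{1/7}$. Every $G$-tester makes
\[
 \Omega\!\left(\frac{k}{\epsilon\log^6(m/\epsilon)}\right)
\]
queries, even if it has two-sided error and is sound only for unsigned
symmetry.
\end{thm}

\begin{thm}[Full symmetry]\label{thm:full}
There is a one-sided tester with $O(k\log(k+1)+1/\epsilon)$ queries that is
a $\Sym(m)$-tester for all $m$ at once. For $\epsilon\le1/4$ and
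$n\ge\max\{4k^2,1/\epsilon\}$, this is optimal among testers that work for
all $m$, even with two-sided error and unsigned symmetry.
\end{thm}

For $m\ge3$, the groups $\Alt(m)$ and $\Sym(m)$ have the same invariant
Boolean functions. Theorem~\ref{thm:primitive} covers graph properties,
cyclically invariant functions of a prime number of variables, and
affine-invariant functions. For $m=k^{O(1)}$ it matches the general tester
of~\cite{bshouty} up to factors polylogarithmic in $k/\epsilon$. In the
stated range it also shows that the accuracy term of~\cite{zhang} is
optimal up to such factors, under any of these promises.

\begin{table}[ht]
\centering
\caption{Earlier bounds and the bounds proved here. The lower bounds hold
in the parameter ranges of the cited theorems.}
\begin{tabular}{@{}lll@{}}
\toprule
Promise & Source & Query bound\\
\midrule
None & \cite{bshouty} & $O((k/\epsilon)\log(k/\epsilon))$, two-sided\\
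None & \cite{zhang} & $O(k^2\log(k+1)+k/\epsilon)$, one-sided\\
Full symmetry & \cite{zhang} & $O(k\log^2(k+1)/\epsilon)$, one-sided\\
Full symmetry & Theorem~\ref{thm:full} & $\Theta(k\log(k+1)+1/\epsilon)$\\
Other primitive $G$ & Theorem~\ref{thm:primitive} &
 $\Omega(k/(\epsilon\log^6(m/\epsilon)))$\\
Transitive $G$ & Theorem~\ref{thm:upper} &
 $m^{O(\ell)}+O(\lceil k/c_\ell(G)\rceil/\epsilon)$, one-sided\\
Transitive $G$ & Theorem~\ref{thm:lower} &
 at least $k/(c_{3L}(G)\,\epsilon\,L^{O(1)})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Further Related Work}
The classical adaptive lower bounds surveyed by Bshouty and
Haddad~\cite{bh} are $\Omega(k\log k)$ and $\Omega(1/\epsilon)$. Neither
gives a product of $k$ and $1/\epsilon$. The same authors test juntas under
the uniform distribution with $O(k2^k+1/\epsilon)$ queries, so in that
model the product disappears for exponentially small $\epsilon$.
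Majewski and Pippenger~\cite{mp} consider the different problem of testing
whether a function is symmetric in its relevant variables.

Our two-sided bound uses the hardness of estimating support
size~\cite{vv,wy}. Blais, Ferreira Pinto Jr., and Harms~\cite{bfh} applied
this hardness to distribution-free testers that receive only samples.
Bao, Gao, and Yao~\cite{bgy} use moment-matched priors for quantum junta
testing. The additional difficulty here is to keep the far instance
invariant under a prescribed group.

Bourgain and Kalai~\cite{bk} related the influences of invariant functions
to the orbits of small sets, and analyzed primitive groups.
Ben-David et al.~\cite{bcgkpw} determined which primitive groups allow
superpolynomial quantum speedups. In their problem graph symmetry behaves
like full symmetry, whereas here it behaves like no symmetry. Taking the
disjunction of an orbit of patterns is a standard construction, and
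Drucker~\cite{drucker} uses random patterns in it. Our treatment of
alternating actions is modeled on Babai's use of small-index subgroups of
alternating groups~\cite{babai}.

\subsection{Technical Overview}
The basic hard function is a disjunction of conjunctions on disjoint sets
of size $b\ge L$, as in the tribes function~\cite{bl}. Queries cannot find
a conjunction whose literals are unknown. A sample reveals one with
probability $O(\epsilon)$. A one-sided tester therefore needs about
$k/(b\epsilon)$ samples to see more than $k$ variables. If $G$ has blocks
of size $b$, this function is already invariant.

Otherwise we must add all images of the conjunctions under $G$. An image
that nearly coincides with a revealed conjunction could be found by
queries. We avoid this by working inside a \emph{thin} set $V$, one that
has far fewer than $2^{|V|}$ images as a tuple. In a minimal thin set,
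every nonidentity image moves many points, and few images move any given
number of points. Sparse random conjunctions inside translates of $V$ then
have the property that each added image uses many variables that no sample
reveals.

The main structural step shows that a transitive group has a small block,
has a small thin set, or contains the alternating group on a large block.
We apply this to the action on a suitable system of small blocks. In the
last case we lift a $3$-cycle of blocks to an element moving fewer than
$3L$ points. Such elements are what the tester of
Theorem~\ref{thm:upper} exploits: they carry a sensitive edge to another
sensitive edge nearby.

\paragraph{Organization.}
Section~\ref{sec:prelim} states the model and the results we cite.
Section~\ref{sec:groups} proves the structure theorem.
Sections~\ref{sec:systems} and~\ref{sec:analysis} construct and analyze the
hard instances, and Section~\ref{sec:testers} gives the testers.
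Appendix~\ref{app:count} proves a counting lemma.

\section{Preliminaries}\label{sec:prelim}
We write $x^{(B)}$ for the string obtained from $x$ by flipping the
coordinates in $B$. A function $f$ is $\epsilon$-far under $\D$ if
$\Pr_{x\sim\D}[f(x)\ne f'(x)]\ge\epsilon$ for every $k$-junta $f'$.

\begin{defi}[$G$-tester]
For every $\D$, a $G$-tester accepts each $k$-junta with probability at
least $2/3$, and rejects each $\epsilon$-far function with hidden
$G$-symmetry with probability at least $2/3$. It is one-sided if the first
probability is $1$.
\end{defi}

A \emph{block} of a transitive group $G$ on $X$ is a nonempty set whose
translates partition $X$. Orbits of normal subgroups are blocks, as are
fibers of equivariant maps. The group is \emph{primitive} if its only
blocks are $X$ and the singletons. We write $G_\Delta$ and $G_{(\Delta)}$
for the setwise and pointwise stabilizers of $\Delta$. A \emph{giant} on
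$\Delta$ is $\Alt(\Delta)$ or $\Sym(\Delta)$. A \emph{section} is a
quotient of a subgroup. A simple section of a direct product is a section
of one of its factors.

The first fact below is our only use of the classification of finite
simple groups.

\begin{fact}[Mar\'oti {\cite[Theorem 1.1]{maroti}}]\label{fact:maroti}
Let $P$ be primitive of degree $a>24$. Either $|P|\le a^{1+\log a}$, or
$\Alt(v)^d\le P\le\Sym(v)\wr\Sym(d)$, acting on the $a=\binom vr^d$ tuples
of $d$ many $r$-subsets of $[v]$, where $1\le r\le v/2$.
\end{fact}

\begin{fact}[{\cite[Theorem 5.2A]{dm}}]\label{fact:index}
Let $v\ge10$ and $1\le r\le v/4$. A subgroup of $\Alt(v)$ of index less
than $\binom vr$ has an orbit $O$ with $|O|>v-r$, and contains $\Alt(O)$.
\end{fact}

\begin{fact}[Wu and Yang {\cite[Theorem 2]{wy}}]\label{fact:support}
Consider distributions whose nonzero masses are at least $1/N$. Estimating
their support size with error less than $0.49N$, with probability $0.9$,
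requires $\Omega(N/\log N)$ samples.
\end{fact}

For a sum $Z$ of independent indicators with mean $\mu$, we use the
Chernoff bounds $\Pr[Z\ge2\mu]\le e^{-\mu/3}$,
$\Pr[Z\ge3\mu/2]\le e^{-\mu/12}$, and $\Pr[Z\le\mu/2]\le e^{-\mu/8}$.
Throughout Sections~\ref{sec:groups} and~\ref{sec:systems}, $L\ge10$ is an
integer, $G$ is transitive on $X$, the degree satisfies $2\le m\le2^L$, and
\begin{equation}\label{eq:parameters}
 C=10^4L^2,\qquad u=5CL,\qquad M=2uLC=10^9L^6.
\end{equation}

\section{A structure theorem for transitive groups}\label{sec:groups}
\subsection{Blocks, alternating groups, and thin sets}
Call a nonempty set $V\subseteq X$ \emph{thin} if
$|G:G_{(V)}|\le2^{|V|/C}$. This index is the number of distinct
restrictions $g|_V:V\to X$ with $g\in G$.

\begin{thm}[Structure theorem]\label{thm:structure}
At least one of the following holds.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
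\item $G$ has a block of size between $2$ and $M$.
\item $G$ contains $\Alt(\Delta)$, fixing all other points, for a block
$\Delta$ with $|\Delta|>M$.
\item $G$ has a thin set of size $M$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume that (i) fails. To obtain (iii), it suffices to find
\begin{equation}\label{eq:goal}
 \text{a subgroup of index at most $2^{2uL}$ that fixes at least $M$ points.}
\end{equation}
Let $\Delta$ be a minimal block with at least two points, possibly $X$.
Then $a=|\Delta|>M$, and $G_\Delta$ induces a primitive group $P$ on
$\Delta$. Also $|G:G_\Delta|=m/a$.

\paragraph{Case 1: $P$ is not a giant.}
Apply Fact~\ref{fact:maroti}. If $|P|\le a^{1+\log a}$, then $G_{(\Delta)}$
has index at most $2^{2L+L^2}$ and satisfies \eqref{eq:goal}.

Otherwise $P$ has parameters $v,r,d$ with $(r,d)\ne(1,1)$. Since
$\binom vr\ge\max\{v,2^r\}$, we have $v^d\le m$ and $rd\le L$. Consider the
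elements of $P\cap\Sym(v)^d$ that fix the first $\min\{u,v\}$ symbols in
each factor. Their preimage in $G_\Delta$ has index at most
\[
 m\cdot d!\cdot v^{du}\le2^{L+L^2+uL}\le2^{2uL}
\]
in $G$. If $v\le u$, it fixes all of $\Delta$. If $v>u$, it fixes at least
$\binom ur^d\ge u(u-1)/2\ge M$ points. This proves \eqref{eq:goal}.

\paragraph{Case 2: $P$ is a giant.}
We identify the points of $\Delta$ with symbols on which a chief factor of
$G$ acts, and then count how many translates of $\Delta$ share a symbol.

\emph{The chief factor.}
If $N$ is normal in $G$, then $N_\Delta=N\cap G_\Delta$ induces a normal
subgroup of $P$, which is trivial or a giant. A chief series of $G$
therefore has consecutive terms $N'<N$ such that $N'_\Delta$ acts trivially
on $\Delta$ and $N_\Delta$ acts as a giant. Write
$N/N'=Q_1\times\dots\times Q_z$, with isomorphic simple factors. The
subgroup
\[
 H=N_\Delta N'/N'\cong N_\Delta/N'_\Delta
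\]
has index at most $m/a$ in $N/N'$ and acts on $\Delta$ as a giant. Hence
$\Alt(a)$ is a section of $Q_1$, and $|Q_1|\ge a!/2>2^{2uL}$.

The stabilizer in $H$ of a point of $\Delta$ is a proper subgroup of $N/N'$
of index at most $m$. It fails to contain some $Q_j$. This factor thus has
a proper subgroup of index at most $m$, and so a faithful primitive action
of degree at most $m$. That degree is at least $a$, because
$|Q_j|\ge a!/2$. Apply Fact~\ref{fact:maroti} to this action. The first
alternative, and the second with $v\le u$, would give
$|Q_j|\le2^{2uL}$ by the estimates of Case~1. So $Q_j$ has a normal
subgroup $\Alt(v)^d$ with $v>u$. Simplicity gives $Q_j\cong\Alt(v)$, and
comparison of orders gives $v\ge a$.

For each $j$, let $A_j$ be the set of subgroups of index $v$ in $Q_j$.
These are the $v$ point stabilizers of its natural action. The group $G$
acts by conjugation on the disjoint union $A=\bigsqcup_jA_j$, and $N/N'$
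acts there faithfully as $\prod_j\Alt(A_j)$.

\emph{An equivariant map $\pi:X\to A$.}
The index of $H\cap Q_j$ in $Q_j$ is at most $m<\binom v{L+1}$. By
Fact~\ref{fact:index}, $H\cap Q_j$ has an orbit $O_j\subseteq A_j$ that
omits at most $L$ symbols, and it contains $B_j=\Alt(O_j)$. There is only
one orbit this large. Since $H$ normalizes $H\cap Q_j$, it preserves $O_j$,
and so $B_j$ is normal in $H$.

The quotient $H/\prod_jB_j$ embeds in $\prod_j\Sym(A_j\setminus O_j)$,
which has no section $\Alt(a)$ because $L<a$. Therefore some $B_j$ acts
nontrivially on $\Delta$. Its image is simple and normal in a giant, so the
image is $\Alt(\Delta)$. This $j$ is unique, since different $B_j$ commute.
It follows that $|O_j|=a$. As $a\ge7$, there is a unique $B_j$-equivariant
bijection $\pi_\Delta:\Delta\to O_j$.

Perform the same construction, with the same $N$ and $N'$, for every
translate of $\Delta$. Each object in the construction is uniquely
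determined by the translate. The bijections therefore combine into a
$G$-equivariant map $\pi:X\to A$. Its fibers are blocks, so their common
size is $1$ or greater than $M$.

\emph{Fibers of size one.}
An element of $N$ whose image lies in $B_j$ fixes every symbol outside
$O_j=\pi(\Delta)$. Since $\pi$ is injective and equivariant, it fixes every
point outside $\Delta$. These elements induce $\Alt(\Delta)$, which gives
(ii).

\emph{Fibers of size greater than $M$.}
Take a symbol of $\pi(\Delta)\subseteq A_j$. Its preimages lie in distinct
translates of $\Delta$. Choose $u$ of these translates,
$\Delta_1,\dots,\Delta_u$. Each $\pi(\Delta_i)$ is a subset of $A_j$ that
omits at most $L$ symbols. The images thus have at least $v-uL\ge u$
symbols in common. Choose $u$ common symbols; they lie in the orbit
$\pi(X)$, which has size at most $m$.

The subgroup stabilizing each chosen translate and each chosen symbol has
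index at most $m^{2u}\le2^{2uL}$. It fixes the unique preimage of each
chosen symbol in each $\Delta_i$. These are $u^2\ge M$ points, which proves
\eqref{eq:goal}.
\end{proof}

\subsection{Lifting from small blocks}
\begin{lem}[Elements of small support]\label{lem:lift}
Let $\Gamma$ be a block with $|\Gamma|<L$. Suppose the group induced on the
translates of $\Gamma$ contains $\Alt(\Delta)$, where $\Delta$ is a set of
at least $4L$ translates. Then $c_{3L}(G)\ge|\Delta|$.
\end{lem}
\begin{proof}
Choose a prime $p$ with $L<p\le2L$, and two $p$-cycles in $\Alt(\Delta)$
that share exactly one translate. Lift them to $G$ and raise the lifts to
the power $L!$, obtaining $g_1$ and $g_2$. Each $g_i$ fixes every point
outside its $p$ translates. Since $p\nmid L!$, it still permutes those
translates in a $p$-cycle. The points moved by both $g_1$ and $g_2$
therefore form a single translate.

The commutator of two permutations moves at most three times as many points
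as are moved by both, and it is a $3$-cycle when exactly one point is moved
by both. So $[g_1,g_2]$ moves fewer than $3L$ points and induces a
$3$-cycle in $\Delta$. Its conjugates induce all $3$-cycles in $\Delta$.
The group they generate has an orbit meeting every translate in $\Delta$.
\end{proof}

\section{Invariant functions with hidden terms}\label{sec:systems}
A \emph{term} is a pair $T=(T^0,T^1)$ of disjoint subsets of $X$. Its
support is their union. A string satisfies $T$ if it is $0$ on $T^0$ and
$1$ on $T^1$.

Consider a list $T_1,\dots,T_K$ of terms with disjoint supports
$W_1,\dots,W_K$. Let $\F$ be the set of all their images under $G$. The
\emph{private part} of a listed term is the whole term. The private part of
any other term of $\F$ is its restriction to $X\setminus\bigcup_jW_j$.
Write $\nu_0(T)$ and $\nu_1(T)$ for the numbers of zeros and ones that the
private part prescribes.

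\begin{defi}[Hidden system]\label{def:system}
The list is a \emph{hidden system of width $b$} if $b/3\le|W_j|\le b$ for
all $j$, $K\ge m/(4b)$, and
\begin{equation}\label{eq:hidden}
 \sum_{T\in\F}2^{-(\nu_0(T)+\nu_1(T))}\le m2^{-L}.
\end{equation}
It is \emph{balanced} if \eqref{eq:hidden} also holds with
$\min\{\nu_0(T),\nu_1(T)\}$ in place of $\nu_0(T)+\nu_1(T)$.
\end{defi}

A block of size $b\ge L$ gives a hidden system of width $b$: list the
all-ones term on each translate. To use thin sets, we need the following
lemma, proved in Appendix~\ref{app:count}.

\begin{lem}[Counting restrictions]\label{lem:count}
Let $V$ be an inclusion-minimal thin set. An element of $G$ that moves a
point of $V$ moves at least $C$ points of $V$. For $C\le i\le|V|$, at most
$2^{3Li/C}$ distinct restrictions $g|_V$ move exactly $i$ points.
\end{lem}

\begin{lem}[Systems from thin sets]\label{lem:thin}
If $G$ has a thin set of size $M$, then it has a balanced hidden system of
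width at most $M/L$.
\end{lem}
\begin{proof}
Pass to a minimal thin subset $V$. Transitivity and Lemma~\ref{lem:count}
give $|V|\ge C$. Put $K=\lceil3Lm/|V|\rceil$, so that
$K|V|\le(3L+1)m\le2^{2L}$. Among $K$ independent random translates of $V$,
the expected number containing a given point lies in $[3L,3L+1]$. The
number exceeds $7L$ with probability at most $e^{-L}<1/m$. We can therefore
fix translates $V_1,\dots,V_K$ that cover each point at most $7L$ times.
Each $V_j$ is again a minimal thin set.

Put $\rho=1/(28L)$ and label the points independently. A point receives the
label $(j,\beta)$ with probability $\rho$, for each $V_j$ containing it and
each $\beta\in\{0,1\}$. With the remaining probability, which is at least
$1/2$, it stays blank. Let $T_j^\beta$ be the set of points labeled
$(j,\beta)$. The supports of these terms are disjoint.

For $C\le i\le|V|$, put $\lambda_i=\rho i/96$. By \eqref{eq:parameters},
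$\lambda_i\ge3Li/C\ge3L$. We require two properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every $T_j^\beta$ has size between $\rho|V|/2$ and $3\rho|V|/2$.
\item If $g$ moves exactly $i>0$ points of $V_j$, then $g(T_j^0)$ and
$g(T_j^1)$ each contain at least $8\lambda_i$ blank points.
\end{enumerate}
Property (a) fails with probability at most
$4Ke^{-\rho|V|/12}\le4Ke^{-24L}$.

For (b), fix $j$, $\beta$, and $g|_{V_j}$. Among the $i$ pairs
$(\omega,g\omega)$ with $\omega\in V_j$ moved, each shares a point with at
most two others. We can thus select at least $i/3$ pairwise disjoint pairs.
Independently for each selected pair, with probability at least $\rho/2$,
the point $\omega$ has label $(j,\beta)$ and $g\omega$ is blank. The
expected number of successes is at least $16\lambda_i$. There are fewer
than $8\lambda_i$ with probability at most $e^{-2\lambda_i}$. By
Lemma~\ref{lem:count}, property (b) fails with probability at most
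\[
 2K\sum_{i=C}^{|V|}2^{\lambda_i}e^{-2\lambda_i}
 \le2K|V|\,2^{-3L}\le2^{1-L}.
\]

Fix a labeling with both properties, and put $b=3\rho|V|\le M/L$. Then
$b/3\le|W_j|\le b$ and $Kb\ge9m/28\ge m/4$. If $g$ fixes $V_j$ pointwise,
then $gT_j=T_j$. Every other image is covered by (b). Hence
\[
 \sum_{T\in\F}2^{-\min\{\nu_0(T),\nu_1(T)\}}
 \le K2^{-\rho|V|/2}+K\sum_{i=C}^{|V|}2^{\lambda_i-8\lambda_i}
 \le2\cdot2^{2L-21L}\le2^{-L}.\qedhere
\]
\end{proof}

\begin{lem}[Systems for all transitive groups]\label{lem:all}
Suppose $m\ge L$. If $c_{3L}(G)\ge L$, then $G$ has a hidden system of
width $c_{3L}(G)$. Otherwise it has one of width at most $LM$.
\end{lem}
\begin{proof}
In the first case, the orbits defining $c_{3L}(G)$ are blocks of size at
least $L$. In the second, let $\Gamma$ be a largest block of size less than
$L$, possibly a singleton. Since $\Gamma\ne X$, we may apply
Theorem~\ref{thm:structure} to the group induced on its translates.

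Alternative (i) gives a block of $G$ that is larger than $\Gamma$ and has
size at most $LM$. By the choice of $\Gamma$ its size is at least $L$, so
it supplies the system. Alternative (ii) contradicts $c_{3L}(G)<L$, by
Lemma~\ref{lem:lift}. In alternative (iii), take the system of
Lemma~\ref{lem:thin} for the induced group, and replace each translate in a
term by all its points. This multiplies the width and the degree by
$|\Gamma|$, and does not increase the sum in \eqref{eq:hidden}.
\end{proof}

\section{Analysis of the Lower Bound}\label{sec:analysis}
\begin{lem}[Hidden systems are hard]\label{lem:hard}
Let $100k\le m\le n$, $\epsilon\le1/16$, and $qm2^{-L}\le2^{-10}$. Suppose
$G$ has a hidden system of width $b$, and put $\tau=\lfloor k/b\rfloor+1$.
A $G$-tester with at most $q$ queries and $s$ samples has
$s=\Omega(\tau/(\epsilon\log2\tau))$, and $s=\Omega(\tau/\epsilon)$ if it
is one-sided. If the system is balanced and $n\ge100m^2$, then soundness
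for unsigned symmetry suffices for both conclusions.
\end{lem}

\subsection{The instances and their distance}
We choose $(\iota,w)$ in one of two ways. In the signed case, fix an
injection $\iota$ and choose $w$ uniformly. In the unsigned case, put $w=0$
and choose the values $\iota(\omega)$ independently and uniformly from
$[n]$. This map fails to be injective with probability at most
$m^2/(2n)\le0.005$. With $y$ as in \eqref{eq:promise}, define
\[
 f(x)=\bigvee_{T\in\F}T(y(x)),\qquad
 f_J(x)=\bigvee_{j\in J}T_j(y(x))\quad(J\subseteq[K]).
\]
If $\iota$ is injective, then $f$ has hidden $G$-symmetry. The function
$f_J$ always depends on at most $b|J|$ coordinates.

Put $\alpha=16\epsilon$. For a distribution $p$ on $[K]$, generate a sample
of $\D_p$ as follows. Draw a uniform background string in $\{0,1\}^n$, and
output it unchanged with probability $1-\alpha$. Otherwise draw $j\sim p$
and a uniform $\omega\in W_j$. Overwrite the coordinates $\iota(W_j)$ so
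that $T_j$ is satisfied, and then flip $\iota(\omega)$ with probability
$1/2$. Such a sample \emph{exposes} $j$. If $\iota$ is not injective,
perform the overwriting in a fixed order.

\begin{lem}[Distance]\label{lem:far}
Let $\iota$ be injective and $N\ge12k/b$. If $p$ gives mass at least $1/N$
to each of at least $N/2$ labels, then $f$ is $\epsilon$-far under $\D_p$.
\end{lem}
\begin{proof}
Fix a junta on a set $I$ of at most $k$ coordinates. The sets $W_j$ are
disjoint and have size at least $b/3$. In an exposing sample, therefore,
\[
 \Pr[\iota(\omega)\notin I]\ge\frac1N\left(\frac N2-\frac{3k}b\right)
 \ge\frac14.
\]
Fix such $j$ and $\omega$. The unflipped point has value $1$, and the
flipped point falsifies $T_j$. The private part of every other term avoids
$W_j$, so it is evaluated on uniform background bits. By
\eqref{eq:hidden}, the flipped point has value $0$ with probability at
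least $1/2$. The junta takes the same value at both points, and then errs
on one of them. Its error is at least
$\alpha\cdot\frac14\cdot\frac12\cdot\frac12=\epsilon$.
\end{proof}

\subsection{Simulating the tester}
Draw all $s$ samples in advance, and let $E$ be the set of exposed labels.
In the \emph{ideal run}, all function values, including those at the
samples, are supplied by $f_E$.

\begin{lem}[Queries find no new term]\label{lem:ideal}
For every $p$, with probability at least $0.999$ the ideal run coincides
with the run on $f$ and with the run on $f_J$ for every $J\supseteq E$.
\end{lem}
\begin{proof}
Condition on the tester's coins, on the random choices made in generating
the samples, and on the restriction of $(\iota,w)$ to
$W_E=\bigcup_{j\in E}W_j$. This determines the ideal run, and leaves the
distribution of $(\iota,w)$ outside $W_E$ unchanged.

Let $x$ be a point evaluated in that run. The bits $y(x)_\omega$ with
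$\omega\notin W_E$ are independent. They are fair in the signed case, and
have common mean $|x|/n$ in the unsigned case. If $T\in\F$ is not among the
$T_j$ with $j\in E$, then its private part avoids $W_E$. In the signed
case, $y(x)$ satisfies $T$ with probability at most
$2^{-(\nu_0(T)+\nu_1(T))}$. In the unsigned case one of the two bit values
has probability at most $1/2$, so the bound is
$2^{-\min\{\nu_0(T),\nu_1(T)\}}$. Summing over terms and points gives at
most $qm2^{-L}<0.001$. If no such term is satisfied, all the stated
functions agree at every point of the ideal run.
\end{proof}

\subsection{Sample bounds}
\begin{proof}[Proof of Lemma~\ref{lem:hard}]
First let $p$ be uniform on $[K]$. Since $K\ge m/(4b)\ge25k/b$,
Lemma~\ref{lem:far} applies with $N=K$. By Lemma~\ref{lem:ideal}, the ideal
run rejects with probability at least $2/3-0.006$.

If $|E|<\tau$, then $f_E$ is a $k$-junta, and a one-sided tester accepts in
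the ideal run. Markov's inequality gives $\Pr[|E|\ge\tau]\le\alpha s/\tau$.
This proves $s=\Omega(\tau/\epsilon)$ for one-sided testers.

Now allow two-sided error. When $E$ is empty, the ideal run equals the run
on the constant function $0$ with the same samples. The ideal run thus
rejects with probability at most $1/3+\alpha s$. It follows that
$s=\Omega(1/\epsilon)$, which suffices for bounded $\tau$.

For large $\tau$, put $N=24\lfloor k/b\rfloor$, so that $12k/b\le N\le K$.
Let $p'$ be an unknown distribution whose nonzero masses are at least
$1/N$. Let $p$ be its image under a uniformly random injection of its
support into $[K]$. This injection can be generated as new labels appear.
Because the ideal run uses only exposed labels, we can simulate it with one
sample of $p'$ for each exposing sample. Abort if more than $100\alpha s$
are needed, which has probability at most $0.01$.

If $p'$ has support size at most $N/24$, then $f_{\operatorname{supp}p}$ is
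a $k$-junta. By Lemma~\ref{lem:ideal}, the simulation accepts with
probability at least $0.65$. If the support size is at least $N/2$, then
Lemmas~\ref{lem:far} and~\ref{lem:ideal} show that it rejects with
probability at least $0.65$. A constant number of repetitions raises both
probabilities to $0.9$.

Output $N/4$ on acceptance and $\lceil25N/48\rceil$ otherwise. The first
estimate has error less than $0.49N$ for every support size below $N/2$.
The second has error less than $0.49N$ for every support size above $N/24$.
Fact~\ref{fact:support} now gives $\alpha s=\Omega(N/\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The choice of $L$ gives $m\le2^L$ and $qm2^{-L}\le2^{-10}$. Apply
Lemma~\ref{lem:hard} to the system of Lemma~\ref{lem:all}. Since
$LM=O(L^7)$, we have $\tau=\Omega(t)$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:primitive}]
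We may assume $q\le k/\epsilon$, so that
$L=\lceil\log(qm)\rceil+10=O(\log(m/\epsilon))$. Then $M=O(k^{6/7})$, which
is less than $m$ for large $k$. The only block with two or more points is
$X$, and $G$ does not contain $\Alt(X)$. Theorem~\ref{thm:structure}
therefore gives a thin set. By Lemma~\ref{lem:thin} there is a balanced
system of width $O(L^5)$. The unsigned part of Lemma~\ref{lem:hard} gives
$q=\Omega(k/(\epsilon L^5\log k))$.
\end{proof}

\section{Testers that use symmetry}\label{sec:testers}
Both testers mark a set of coordinates only after seeing two points that
differ only inside it and have different values. They reject only when they
hold $k+1$ disjoint sets of this kind, so they are one-sided. We use the
usual binary search over parts~\cite{blais}. Given two points with
different values that differ only inside $r$ parts of a partition, it finds
such a pair for one of these parts with $\lceil\log r\rceil$ queries.

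\subsection{Arbitrary transitive groups}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Partition $[n]$ at random into $5m^2$ parts. Put
$t'=\lceil(k+1)/c_\ell(G)\rceil\le2t$. Repeat the following steps
$\lceil5t'/\epsilon\rceil$ times. Reject as soon as $k+1$ parts are marked,
and accept if this never happens.
\begin{enumerate}[itemsep=2pt]
\item Draw $x\sim\D$, and obtain $x'$ by setting all unmarked parts to
zero. If $f(x)\ne f(x')$, mark a new part by binary search. Store one point
of its pair as its witness.
\item While some marked part is unprocessed, process it as follows. Take
its witness $z$, and query $z^{(U)}$ for every union $U$ of at most
$\ell+1$ parts. Whenever two of these points differ in a single unmarked
part and have different values, mark that part and store a witness.
\end{enumerate}
At most $k$ parts are processed, each with at most $(6m^2)^{\ell+1}$
queries. This gives the stated costs.

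Suppose that $f$ satisfies \eqref{eq:promise} and is $\epsilon$-far. With
probability at least $0.9$, the coordinates of $\iota(X)$ lie in distinct
parts. Assume that they do. Before rejection, $x\mapsto f(x')$ is a
$k$-junta. Step~1 therefore marks a part with conditional probability at
least $\epsilon$.

Let $z$ be the witness of the part containing $\iota(\omega)$. Then $h$ is
sensitive to $\omega$ at $y(z)$. If $g\in G$ moves at most $\ell$ points,
then $h$ is sensitive to $g\omega$ at $g\cdot y(z)$. This string differs
from $y(z)$ in at most $\ell$ places, so it equals $y(z^{(U)})$ for a union
$U$ of at most $\ell$ parts. Thus Step~2 marks the part containing
$\iota(g\omega)$, if it is not already marked.

Each success in Step~1 consequently adds a whole orbit of $c_\ell(G)$
variables, or causes rejection. The expected number of rounds needed to
reject is at most $t'/\epsilon$. By Markov's inequality, the total failure
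probability is at most $0.1+0.2<1/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Sufficiency follows from Theorem~\ref{thm:upper}. For necessity,
$L=\operatorname{polylog}k$, and Theorem~\ref{thm:lower} gives
$s\ge k/(\epsilon\,c_{3L}(G_k)\operatorname{polylog}k)$. Take $\ell=3L$.
\end{proof}

\subsection{Full symmetry}
Let $f(x)=\phi(\sum_{i\in S}(x_i\oplus w_i))$. We use the procedure
\textsc{IsLiteral} of \cite[Lemmas 8 and 11]{zhang}. Its input is a set $B$
and a point $z$ with $f(z)\ne f(z^{(B)})$, and it makes $O(\log(k+1))$
queries. On any function, it either passes or returns two disjoint subsets
of $B$ with certificates of the same form. If $f$ is symmetric on $S$ and
$|B\cap S|\ge2$, it passes with probability at most $1/(28k)$. The last
statement is proved in~\cite{zhang} for $w=0$, by showing that the
restriction to $B$ is more than $1/8$-far from every literal. Negating
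inputs preserves this distance, so it holds for all $w$.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The tester has three steps.
\begin{enumerate}[itemsep=2pt]
\item Draw $\lceil3/\epsilon\rceil$ samples, and accept if all have value
$f(0^n)$. Otherwise we obtain a certified set.
\item Apply \textsc{IsLiteral}. After a split, put one subset aside and
continue with the other. Reject after $k$ splits. Otherwise let $(B,z)$ be
the input that passes.
\item Partition $[n]\setminus B$ at random into $10k^2$ parts. Repeat $20k$
times: flip a uniformly random subset $R$ of the coordinates in unmarked
parts, in both $z$ and $z^{(B)}$. If either value changes, mark a part by
binary search. Reject when $k$ parts are marked, and otherwise accept.
\end{enumerate}
A rejection in Step~3 is certified by the marked parts together with $B$.
The cost is $O(1/\epsilon+k\log(k+1))$.

Suppose that $f$ is symmetric and $\epsilon$-far, so $|S|>k$. Step~1
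accepts with probability at most $e^{-3}$. Step~2 passes a set with
$|B\cap S|\ne1$ with probability at most $1/28$. If $|B\cap S|=1$, fix $k$
coordinates of $S\setminus B$. They lie in distinct parts except with
probability $1/20$. Assume that none of these failures occurs.

The sums inside $\phi$ at $z$ and $z^{(B)}$ are $r$ and $r+1$ in some
order, with $\phi(r)\ne\phi(r+1)$. Flipping $R$ adds the same integer
$\delta$ to both. The trial fails exactly when
\[
 \phi(r+\delta)=\phi(r)\quad\text{and}\quad\phi(r+1+\delta)=\phi(r+1).
\]
This cannot hold for both $\delta$ and $\delta+1$, since
$\phi(r+1+\delta)$ would equal both $\phi(r+1)$ and $\phi(r)$. Before
rejection, some coordinate of $S$ lies in an unmarked part, and toggling
its membership in $R$ changes $\delta$ by one. Each trial therefore
succeeds with conditional probability at least $1/2$. By Markov's
inequality, Step~3 accepts with probability at most $1/10$. The four
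failure probabilities sum to less than $1/3$.

For the lower bound, a parity of more than $k$ variables is symmetric on
its support and $1/2$-far under the uniform distribution. A tester thus
gives a randomized parity decision tree deciding whether a vector in
$\{0,1\}^n$ has weight at most $k$. For $n>3k^2$, such a tree has depth
$\Omega(k\log k)$~\cite[Theorem 1.9]{saglam}.

Next choose $r\in[n]$ uniformly, and let $f(x)=1$ exactly when $|x|=r$. Let
$\D$ output $0^n$ with probability $1-4\epsilon$. Otherwise it outputs a
random endpoint of a uniform edge between levels $r-1$ and $r$ of the cube.
The direction of this edge is uniform, so every $k$-junta has error at
least $2\epsilon(1-k/n)\ge\epsilon$. Compare the run on $(f,\D)$ with the
run on the constant $0$ and the point mass at $0^n$. They can be coupled to
differ with probability at most $q(4\epsilon+1/n)\le5q\epsilon$. Hence
$q\ge1/(15\epsilon)$.
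\end{proof}

\section{Conclusions}
For transitive groups of degree between $100k$ and $k^{O(1)}$, and
quasipolynomial query budgets, the sample cost of junta testing is
determined up to polylogarithmic factors by the symmetries of
polylogarithmic support. Among primitive groups, in the range of
Theorem~\ref{thm:primitive}, only the symmetric and alternating groups
reduce the accuracy term $k/\epsilon$ by more than a factor polylogarithmic
in $m/\epsilon$.

Two gaps remain. A budget of $q$ queries lets our tester use elements of
support about $\log q/\log m$, while the lower bound discounts only those
of support above $3L$. We do not know the exact cutoff. Also, for
imprimitive groups Theorem~\ref{thm:lower} uses hidden negations. Without
them, biased queries can satisfy an all-ones term on a large block, and we
do not claim that the same parameter governs that case.

\appendix
\section{Counting Restrictions to a Thin Set}\label{app:count}
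The argument adapts Karger's contraction bound on the number of small cuts
in a graph~\cite{karger}.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For $U\subseteq V$, put $e(U)=\log|G_{(U)}:G_{(V)}|$. Minimality gives
$\log|G:G_{(U)}|\ge|U|/C$ for every proper subset $U$. Since $V$ is thin,
\begin{equation}\label{eq:codim}
 |V\setminus U|\ge C\,e(U)\qquad\text{for all }U\subseteq V.
\end{equation}
If $g$ moves a point of $V$, its set $U$ of fixed points in $V$ has
$e(U)\ge1$. This proves the first assertion.

Fix $i$ and put $\kappa=\lceil i/C\rceil$. Let $R(U)$ be the number of
restrictions $g|_V$, with $g\in G_{(U)}$, that move at most $i$ points. We
claim that, for every integer $d\ge\kappa$,
\[
 e(U)<d+1\quad\Longrightarrow\quad R(U)\le2^{\kappa+1}\binom d\kappa.
\]
For $d=\kappa$, this follows from $R(U)\le2^{e(U)}$. Let $d>\kappa$. By
induction we may assume $e(U)\ge d$. We may also assume that $U$ contains
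all points of $V$ fixed by $G_{(U)}$, since adding them changes neither
$e(U)$ nor $R(U)$.

By \eqref{eq:codim}, each counted restriction fixes at least a
$1-\kappa/d$ fraction of $V\setminus U$. Some $\omega\in V\setminus U$
therefore satisfies $R(U\cup\{\omega\})\ge(1-\kappa/d)R(U)$. Because
$G_{(U)}$ moves $\omega$, we have $e(U\cup\{\omega\})\le e(U)-1<d$.
Induction gives
\[
 R(U)\le\frac d{d-\kappa}\,2^{\kappa+1}\binom{d-1}\kappa
 =2^{\kappa+1}\binom d\kappa.
\]
Finally take $U=\varnothing$ and $d=|V|$. Since $\kappa\le2i/C$ and
$|V|\le2^L$, we obtain $R(\varnothing)\le(4|V|)^\kappa\le2^{3Li/C}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{babai} L. Babai. Graph isomorphism in quasipolynomial time.
In \emph{STOC}, 2016. arXiv:1512.03547.

\bibitem{bgy} J. Bao, M. Gao, and P. Yao. Optimal quantum junta testing.
arXiv:2609.37926, 2026.

\bibitem{bcgkpw} S. Ben-David, A. M. Childs, A. Gily\'en, W. Kretschmer,
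S. Podder, and D. Wang. Symmetries, graph properties, and quantum speedups.
In \emph{FOCS}, 2020. arXiv:2006.12760.

\bibitem{bl} M. Ben-Or and N. Linial. Collective coin flipping, robust
voting schemes and minima of Banzhaf values. In \emph{FOCS}, 1985.

\bibitem{blais} E. Blais. Testing juntas nearly optimally.
In \emph{STOC}, 2009.

\bibitem{bfh} E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension
and distribution-free sample-based testing. In \emph{STOC}, 2021.

\bibitem{bk} J. Bourgain and G. Kalai. Influences of variables and
threshold intervals under group symmetries.
\emph{Geometric and Functional Analysis}, 7:438--461, 1997.

\bibitem{bshouty} N. H. Bshouty. Almost optimal distribution-free junta
testing. In \emph{CCC}, 2019. arXiv:1901.00717.

\bibitem{bh} N. H. Bshouty and G. Haddad. Classes testable with
$O(1/\epsilon)$ queries for $\epsilon$ below an $n$-independent threshold.
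arXiv:2604.05615, 2026.

\bibitem{dm} J. D. Dixon and B. Mortimer. \emph{Permutation Groups}.
Springer, 1996.

\bibitem{drucker} A. Drucker. Block sensitivity of minterm-transitive
functions. arXiv:1001.2052, 2010.

\bibitem{fkrss} E. Fischer, G. Kindler, D. Ron, S. Safra, and
A. Samorodnitsky. Testing juntas.
\emph{Journal of Computer and System Sciences}, 68(4):753--787, 2004.

\bibitem{karger} D. R. Karger. Global min-cuts in RNC, and other
ramifications of a simple min-cut algorithm. In \emph{SODA}, 1993.

\bibitem{liu} Z. Liu, X. Chen, R. A. Servedio, Y. Sheng, and J. Xie.
Distribution-free junta testing.
\emph{ACM Transactions on Algorithms}, 15(1), 2019.

\bibitem{mp} K. Majewski and N. Pippenger. Attribute estimation and testing
quasi-symmetry. arXiv:0708.2105, 2007.

\bibitem{maroti} A. Mar\'oti. On the orders of primitive groups.
\emph{Journal of Algebra}, 258:631--640, 2002.

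\bibitem{saglam} M. Sa\u{g}lam. Near log-convexity of measured heat in
(discrete) time and consequences. In \emph{FOCS}, 2018. arXiv:1808.06717.

\bibitem{vv} G. Valiant and P. Valiant. Estimating the unseen: an
$n/\log(n)$-sample estimator for entropy and support size, shown optimal
via new CLTs. In \emph{STOC}, 2011.

\bibitem{wy} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and
optimal estimation of the unseen. \emph{Annals of Statistics}, 47(2), 2019.
Theorem numbering follows arXiv:1504.01227.

\bibitem{zhang} X. Zhang. Near-linear regimes for one-sided
distribution-free junta testing. arXiv:1911.10833.
\end{thebibliography}
\end{document}
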